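# Order-Preserving Compactification of Extensive Game Structures

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu (arXiv:1905.00355) states that Coalescing and non-crossing Interchange/Simultanizing (IS) characterize behavioral equivalence among extensive game structures whose information sets are unambiguously ordered. For finite structures with perfect recall and no chance moves, we show that this holds with two players and fails with three, and we prove two characterizations in its place. First, for every prescribed relation of permitted precedences, Coalescing and a joint version of IS lead all equivalent structures that respect the relation to a unique minimal one. Second, equivalent structures with acyclic precedence are linked through acyclic structures by polynomially many Coalescings, ordinary ISs and their inverses. Among the strengthenings of unambiguity defined by forbidding strongly connected patterns, acyclicity is the only one for which such links always exist. Under unambiguity alone, deciding whether a link exists is PSPACE-complete.

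## 1 Introduction

Reasoning in the style of backward induction treats earlier and later moves differently. Its conclusions therefore depend on the order in which a game tree lists the information sets. Perea's backward dominance procedure [9], for instance, is formulated for games with an *unambiguous ordering* (UO), in which no two information sets precede each other.

One situation can be described by many trees. Battigalli, Leonetti and Maccheroni [1] prove that two transformations, Coalescing and Interchange/Simultanizing (IS), generate behavioral equivalence and lead to a unique minimal tree. An IS can destroy UO, however. Liu [7] asks whether equivalence can be generated without ever losing UO, and introduces *non-crossing* ISs for this purpose. Her Theorem 1 asserts that two behaviorally equivalent UO structures have a common minimal UO compactification, and hence are linked by UO-preserving steps.

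Both conclusions are false in general. Two ISs may each preserve UO while committing to opposite orders of the same pair of information sets. Moreover, UO allows precedence cycles of length three or more, and such a cycle can lock an ordering in place. We determine what holds instead. All results concern finite structures with perfect recall and no chance moves.

The first question is when a unique minimal structure exists. Theorem 1 shows that it exists once the permitted precedences are prescribed, *whatever* the prescription is, provided that several information sets may be moved to one history together. Ordinary ISs suffice under a condition that covers all linear orders. Permitting every precedence gives the theorem of [1]. Permitting at most one order for each pair gives a version of Liu's statement for each unambiguous ordering separately.

The second question is when one can pass from one ordering to another. Theorem 2 shows that equivalent structures with acyclic precedence are linked by Coalescings, non-crossing ISs and their inverses. Every intermediate structure is acyclic, and the number of steps is at most cubic in the number of terminals. Theorem 3 gives a converse: among conditions that forbid 2-cycles and possibly other strongly connected patterns, only acyclicity guarantees such links.

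Theorem 4 measures the failure under UO alone. It is PSPACE-complete to decide whether two equivalent UO structures are linked, and NP-complete to decide whether a structure has a UO representation at all. Adding transformations that relocate a bounded number of information sets cannot restore the characterization. We do not examine Liu's second theorem, on the monotonicity of backward dominance.

### 1.1 The literature on game equivalence and timing

Characterizations of equivalence by transformations begin with Thompson [12]. Elmes and Reny [4] obtain one that never leaves the class of games with perfect recall. Bonanno [2] characterizes equality of set-theoretic forms by interchanges alone. The works closest to ours are [1] and [7]; the model, the two transformations and the question come from them.

Jakobsen, Sørensen and Conitzer [6] show that a game with one mover at each node can be timed exactly if and only if its digraph of information sets is acyclic. Luckraz [8] studies time labelings of infinite games. These papers concern a given tree, whereas we vary the tree within its equivalence class.

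Several tools are borrowed. We describe structures by sets of terminals, in the spirit of [2], and histories by sets of actions, as in Streufert [11]. Lemma 1 uses the standard decomposition of cographs [3], and Lemma 5 uses the familiar sorting of linear extensions by adjacent swaps. The PSPACE-hardness proof starts from a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [5].

Section 2 fixes the notation. Section 3 proves the two characterizations, and Section 4 proves that they do not extend to all UO structures. Section 5 examines the remaining hypotheses and the number of players.

## 2 Preliminaries

### 2.1 Extensive game structures and their forms

We use the model of [1, 7]. A *structure* is a finite tree of histories together with an information partition for each player. At each non-terminal history, a non-empty set of players choose simultaneously and independently, each among at least two actions. A player has the same actions at all histories of an information set. Players have perfect recall, and there are no chance moves. Information sets of different players count as distinct even when they contain the same histories.

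Terminals are labelled by a finite set $Z$. We write $Z(h)$ for the terminals that follow a history $h$, and $Z(u)$ for those that follow an information set $u$. We identify an action at $u$ with the set of terminals on whose paths it is taken. The actions at $u$ then form a partition $F(u)$ of $Z(u)$. Let $U(z)=\{u: z\in Z(u)\}$.

Perfect recall has the following consequence.

**(PR)** If $u$ and $v$ have the same owner and $u$ occurs before $v$ on some path, then $Z(v)\subseteq a$ for some $a\in F(u)$.

The *name* of $u$ is the pair consisting of its owner and $Z(u)$. By (PR), distinct information sets have distinct names. We use names to match the information sets of different structures on $Z$.

The *block* $B(h)$ of a non-terminal history $h$ is the collection of information sets that contain $h$. The path to $z$ divides $U(z)$ into a sequence of blocks. The *form* of a structure records the owner and the partition $F(u)$ of each information set. Up to the labels of actions, a structure is determined by its form and its block sequences. The structures with a given form are its *arrangements*.

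### 2.2 Orderings of information sets

We write $u<v$, or $u<_G v$, iff $u$ lies in an earlier block than $v$ on some path of $G$. This *precedence* relation need not be transitive. We say that $G$

- satisfies *UO* iff $u<v$ and $v<u$ never hold together;
- is *acyclic* iff $<$ has no directed cycle;
- is *timeable* iff its information sets have dates $t(u)\in\mathbb R$ that are constant on each block and satisfy $t(u)<t(v)$ whenever $u<v$.

Timeable structures are acyclic, and acyclic structures satisfy UO. The class of UO structures is denoted by $\mathcal G_{UO}$.

Let $R$ be a binary relation on names. A structure *respects* $R$ iff $u<v$ implies $uRv$.

### 2.3 Behavioral equivalence

A *profile* $s$ selects an action $s(u)\in F(u)$ at every information set. Its outcome $\zeta(s)$ is characterized by

$$\zeta(s)=z\quad\Longleftrightarrow\quad z\in s(u)\ \text{ for all } u\in U(z). \tag{1}$$

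The *$Z$-reduced normal form* is obtained from $\zeta$ by identifying any two strategies of a player that give the same outcome against all strategies of the others. Two structures are *behaviorally equivalent* iff their $Z$-reduced normal forms are isomorphic. As in [1], isomorphisms do not permute players.

We call $G$ and $G'$ *equivalent*, written $G\equiv G'$, iff there is such an isomorphism that is the identity on $Z$. Behavioral equivalence is thus equivalence after a relabelling of terminals. By (1), all arrangements of one form are equivalent.

## 3 Characterizing Equivalence by Order-Preserving Transformations

We first describe the transformations of [1] by their effect on block sequences. We then prove the two characterizations.

### 3.1 Coalescing

A *Coalescing opportunity* is a pair $(u,v)$ of information sets of one player with $Z(v)\in F(u)$. The *Coalescing* replaces the action $Z(v)$ of $u$ by the actions of $v$. It deletes $v$ from every block and drops any block that becomes empty.

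A Coalescing yields an equivalent structure [1, Lemma 2]. The surviving information sets keep their names and their order on every path. Hence a Coalescing preserves UO, acyclicity, and respect for any relation $R$.

The next lemma is essentially contained in [1]. We give a direct proof because we need it with the terminal labels fixed.

**Lemma 1 (Uniqueness of the coalesced form).** *Equivalent structures without Coalescing opportunities have the same form.*

*Proof.* Fix a player $i$. Join two terminals by an edge iff they lie in different actions of some information set of $i$. By (1), two terminals are adjacent if and only if no strategy of $i$ is compatible with both. This graph is therefore the same in equivalent structures. We recover the information sets and actions of $i$ from it.

Let $E$ be $Z$ or an action of $i$. Let $u_1,\dots,u_r$ be the information sets of $i$ at which her most recent action is $E$; for $E=Z$, take those at which she has not yet moved. By perfect recall the sets $Z(u_j)$ are disjoint, and any edge within $E$ lies within one of them. Each $Z(u_j)$ is connected, since it is partitioned into at least two actions and terminals in different actions are adjacent. So the sets $Z(u_j)$ are exactly the components with more than one vertex of the graph on $E$.

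Suppose now that $E$ is an action. Since there is no Coalescing opportunity, no $Z(u_j)$ equals $E$. The graph on $E$ is then a single vertex or is disconnected, so its complement is connected. It follows that the actions of any information set $u$ of $i$ are exactly the components of the complement graph on $Z(u)$.

Starting from $Z$ and alternating these two descriptions recovers every partition $F(u)$. ∎

Repeated Coalescing thus leads all structures equivalent to $G$ to one form, which we call the *core* of $G$.

A Coalescing produces an information set with at least three actions. Consequently, *if every information set of the core has two actions, then no equivalent structure admits a Coalescing or an inverse Coalescing, and every equivalent structure is an arrangement of the core.*

### 3.2 Interchange/Simultanizing

Fix the form of a structure. A *position* is a partial function $p$, with $p(u)\in F(u)$, whose domain can be listed as $u_1,\dots,u_r$ so that

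$$p(u_1)\cap\dots\cap p(u_{j-1})\subseteq Z(u_j)\qquad(j=1,\dots,r).$$

An empty intersection means $Z$. Let $Z(p)=\bigcap_j p(u_j)$. An information set $u$ outside the domain of $p$ is *pending* at $p$ iff $Z(u)$ meets $Z(p)$. It is *available* at $p$ iff $Z(p)\subseteq Z(u)$. We write $P(p)$ for the collection of pending sets. These notions depend only on the form.

**Lemma 2 (Building arrangements).**

*(i) For a profile $s$ and a position $p$, we have $\zeta(s)\in Z(p)$ if and only if $s$ extends $p$. In particular $Z(p)\ne\emptyset$, so available sets are pending.*

*(ii) The sets available at a position have distinct owners.*

*(iii) Suppose a rule selects a non-empty block of available sets at each position with a pending set. Start from the empty position and branch over the action profiles of the selected block until nothing is pending. The result is an arrangement of the form.*

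*Proof.* (i) Use induction along $u_1,\dots,u_r$. Once $\zeta(s)\in Z(u_j)$ is known, (1) shows that $\zeta(s)\in p(u_j)$ if and only if $s(u_j)=p(u_j)$.

(ii) Let $u,v,a$ be as in (PR). We claim that $v$ can be available at $p$ only if $u$ is in the domain of $p$. Otherwise, extend $p$ to a profile with $s(u)\ne a$. Then $\zeta(s)\in Z(p)\subseteq Z(v)\subseteq a$, which contradicts (1). Two available sets lie on a common path, so the claim gives (ii).

(iii) The children of a position $p$ are positions, and their sets of terminals partition $Z(p)$. If $Z(p)$ contains two terminals, an information set at which they take different actions is pending. So the leaves correspond bijectively to $Z$. The information sets used on the way to the leaf $z$ are exactly those in $U(z)$, each with the action containing $z$. By (ii), no player appears twice in a block. By the claim in its proof, each player meets her information sets in their original order. Hence perfect recall holds and the form is unchanged. ∎

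In any arrangement, the actions taken before a history $h$ form a position whose set of terminals is $Z(h)$. We denote this position by $h$ as well. Then

$$u<v\quad\Longleftrightarrow\quad u\in B(h)\text{ and }v\in P(h)\setminus B(h)\text{ for some }h. \tag{2}$$

In [1, 7], an IS opportunity consists of a history $h$ and a subset $d$ of an information set $u$, where $Z(d)=Z(h)$ and the owner of $u$ is inactive at $h$. By Lemma 2(ii), this says exactly that $u$ is available at $h$ and $u\notin B(h)$. On every path through $h$, the *IS* moves $u$ into the block of $h$ and drops any block that becomes empty. The other paths and the form are unchanged.

A *joint IS* at $h$ moves a non-empty collection $C$ of such information sets into $B(h)$ at once. It is the composition of $|C|$ ISs at $h$. Without the word "joint", IS always means the ordinary one.

Liu introduces non-crossing ISs to single out those that keep UO, and her theorem is meant to keep UO at every step. Accordingly, we call an IS *non-crossing* iff UO holds before and after it. Our negative results apply equally to any narrower definition.

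### 3.3 Characterization under a prescribed ordering

An *$R$-step* is a Coalescing or a joint IS between two structures that respect $R$. A structure respecting $R$ is *$R$-minimal* iff no $R$-step starts from it.

We call $R$ *selective* for a form iff, for every terminal $z$, every non-empty $S\subseteq U(z)$ has a member $u$ with $uRv$ for all $v\in S\setminus\{u\}$. This is the existence of best elements, familiar from choice theory [10], required only along paths. Linear orders and the universal relation are selective.

**Theorem 1 (Characterization for every prescribed ordering).** *Let $R$ be any relation on names, and let $G$ and $G'$ be structures on $Z$ that respect $R$. The following are equivalent.*

*(a) $G\equiv G'$.*

*(b) All maximal sequences of $R$-steps from $G$ and from $G'$ end in one and the same $R$-minimal structure.*

*(c) $G$ and $G'$ can be carried to a common structure by $R$-steps.*

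*(d) $G$ can be carried to $G'$ by $R$-steps and their inverses.*

*The minimal structure can be reached from $G$ in fewer than $2|Z|$ steps. If $R$ is selective for the core of $G$, all these statements remain true when only Coalescings and ordinary ISs count as $R$-steps.*

For the universal relation, this gives Theorem 1 of [1]. Other choices of $R$ control the intermediate structures.

**Corollary 1 (No new precedence is needed).** *Equivalent structures $G,G'$ can be carried to a common structure by Coalescings and joint ISs so that every precedence arising on the way already holds in $G$ or in $G'$. If $G$ has no simultaneous moves, ordinary ISs suffice. If $G,G'\in\mathcal G_{UO}$ order no pair in opposite ways, every structure on the way satisfies UO.*

To obtain the corollary, take $R={<_G}\cup{<_{G'}}$. If $G$ has no simultaneous moves, the first member of $S$ on the path to $z$ shows that $R$ is selective.

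The proof of the theorem rests on one lemma. Call a non-empty collection $B$ of sets available at $p$ *admissible* iff $B\times(P(p)\setminus B)\subseteq R$. By (2), a structure respects $R$ if and only if all its blocks are admissible.

**Lemma 3 (The largest admissible block).** *Let $G$ respect $R$, and let $h$ be a non-terminal history.*

*(i) There is a largest admissible block $B^*(h)$. It depends only on $R$, the form and the position.*

*(ii) If $B(h)\ne B^*(h)$, the joint IS that enlarges $B(h)$ to $B^*(h)$ is an $R$-step.*

*(iii) If $R$ is selective for the form of $G$, this enlargement can be made by ordinary ISs, each of which is an $R$-step.*

*Proof.* (i) Let $B,B'$ be admissible. Each member of $B\cup B'$ is $R$-related to every pending set outside $B\cup B'$, so the union is admissible. Since $B(h)$ is admissible, the union of all admissible blocks is the required $B^*(h)$.

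(ii) Moving $C$ into $B(h)$ can create a precedence $u<v$ only for $u\in C$ and $v\in P(h)\setminus(B(h)\cup C)$. The result therefore respects $R$ whenever $B(h)\cup C$ is admissible.

(iii) The members of $S=B^*(h)\setminus B(h)$ lie on a common path. Choose $u\in S$ that is $R$-related to the rest of $S$. Since $B^*(h)$ is admissible, $u$ is also $R$-related to every pending set outside $B^*(h)$. Hence $B(h)\cup\{u\}$ is admissible. Move $u$ and repeat. ∎

*Proof of Theorem 1.* Clearly (b) implies (c), and (c) implies (d). Every step preserves equivalence, so (d) implies (a).

Assume (a). Add up, over all $z$ and all $u\in U(z)$, the rank of the block of $u$ on the path to $z$, counting ranks from one. Every Coalescing and every joint IS lowers this sum. So each maximal sequence is finite and ends in an $R$-minimal structure $M$.

A Coalescing preserves respect for $R$, so $M$ has no Coalescing opportunity. By Lemma 1, its form is the common core of $G$ and $G'$. By Lemma 3(ii), its block at every history $h$ is $B^*(h)$. These facts determine $M$ from the root onwards, which proves (b). In the selective case, use Lemma 3(iii) in place of (ii).

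For the bound, note that a history $h$ has at least $2^{|B(h)|}$ children. In every structure on $Z$, therefore,

$$\sum_h|B(h)|\le\sum_h(\text{number of children of }h-1)=|Z|-1. \tag{3}$$

In particular there are fewer than $|Z|$ information sets, so fewer than $|Z|$ Coalescings lead to the core. Then enlarge the blocks by Lemma 3, treating each history before its successors. Later steps do not disturb a history already treated, and a history $h$ of $M$ costs at most $|B^*(h)|$ steps. Applying (3) to $M$ completes the proof. ∎

### 3.4 Characterization under acyclic orderings

We now let the ordering change along the way. We say that $G$ and $G'$ are *linked within* a class $\mathcal C$ iff Coalescings, ISs and their inverses carry $G$ to an isomorphic copy of $G'$ through structures of $\mathcal C$. When $\mathcal C\subseteq\mathcal G_{UO}$, all ISs involved are non-crossing.

In a given form, $v$ *depends on* $u$, written $u\leadsto v$, iff there are two profiles that differ only at $u$, one with outcome in $Z(v)$ and one with outcome outside it. By (1), this holds if and only if there are $z\in Z(v)$ and $z'\notin Z(v)$ such that $u$ is the only member of $U(z)\cap U(z')$ at which they take different actions. So $\leadsto$ can be computed in polynomial time.

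Suppose that $\leadsto$ is acyclic on the core of $G$. Give each information set the date equal to the length of the longest $\leadsto$-path ending at it. The *canonical arrangement* $K(G)$ of the core always plays all pending sets of least date. Lemma 4 below shows that it is well defined and timeable.

**Theorem 2 (Characterization for acyclic orderings).** *For acyclic structures $G$ and $G'$, the following are equivalent.*

*(a) $G$ and $G'$ are behaviorally equivalent.*

*(b) $K(G)$ and $K(G')$ are isomorphic.*

*(c) $G$ and $G'$ are linked within the class of acyclic structures.*

*In (c), $O(|Z|^3)$ steps suffice. Moreover, an arbitrary structure is equivalent to an acyclic one if and only if it is equivalent to a timeable one, and this holds if and only if $\leadsto$ is acyclic on its core. This can be tested in polynomial time.*

Unlike the last part of Corollary 1, the theorem allows $G$ and $G'$ to disagree on any number of pairs. Its proof needs two lemmas.

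**Lemma 4 (Dependence is the only obstacle to a dating).** *Fix a form.*

*(i) If $u\leadsto v$, then $u<v$ in every arrangement.*

*(ii) Let $t$ be a dating with $t(u)<t(v)$ whenever $u\leadsto v$. Playing all pending sets of least date defines an arrangement $K_t$, which is timeable with dates $t$.*

*Proof.* (i) Let $s,s'$ differ only at $u$, with $\zeta(s)\in Z(v)$ and $\zeta(s')\notin Z(v)$. The path of $s$ contains a history of $v$. If $u$ did not occur before that history, the path of $s'$ would contain it too.

(ii) Let $v$ be pending at $p$ with least date, and suppose it is not available. By Lemma 2(i), there are profiles $s,s'$ extending $p$ with $\zeta(s)\in Z(v)$ and $\zeta(s')\notin Z(v)$. Change $s$ into $s'$ one information set at a time. All intermediate profiles extend $p$.

At some change, say at $u$, the outcome leaves $Z(v)$. Then $u\leadsto v$, so $t(u)<t(v)$. The set $u$ is outside the domain of $p$. Since the change affects the outcome, $u$ lies on the path of a terminal in $Z(p)$. Thus $u$ is pending, which contradicts the choice of $v$.

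Lemma 2(iii) now gives $K_t$, and (2) shows that it is timeable with dates $t$. ∎

**Lemma 5 (Sorting).** *Let $G,G'$ be arrangements of one form without Coalescing opportunities, respecting linear orders $\pi,\pi'$ of its information sets. Then $O(|Z|^3)$ ISs and inverse ISs carry $G$ to $G'$ through arrangements each of which respects a linear order containing $\pi\cap\pi'$.*

*Proof.* Starting from $\pi_0=\pi$, repeatedly swap two adjacent elements that $\pi'$ orders the other way. This gives linear orders $\pi_0,\dots,\pi_m=\pi'$ with $m<|Z|^2$, all containing $\pi\cap\pi'$. By Lemma 4(i), $\pi\cap\pi'$ contains $\leadsto$.

For $j=1,\dots,m$, let the dating $t_j$ tie the pair swapped at step $j$ and follow $\pi_j$ strictly otherwise. Neither member of that pair depends on the other. So Lemma 4(ii) gives an arrangement $K_j=K_{t_j}$, which respects both $\pi_{j-1}$ and $\pi_j$.

Put $K_0=G$ and $K_{m+1}=G'$. For $j=0,\dots,m$, both $K_j$ and $K_{j+1}$ respect the selective relation $\pi_j$. By Theorem 1, each reaches the same $\pi_j$-minimal arrangement by fewer than $2|Z|$ ISs, respecting $\pi_j$ throughout. Concatenating these sequences and their reverses proves the lemma. ∎

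*Proof of Theorem 2.* We begin with the last assertions. If a structure is equivalent to an acyclic one, Coalescing the latter gives an acyclic arrangement of the core. By Lemma 4(i), $\leadsto$ is then acyclic. If $\leadsto$ is acyclic, Lemma 4(ii) gives the canonical arrangement, which is timeable and hence acyclic. Both the core and $\leadsto$ are computable in polynomial time.

In particular, $K(G)$ and $K(G')$ are defined. Since $K(G)\equiv G$ and $K(G)$ depends only on the core, (a) and (b) are equivalent. Also (c) implies (a).

Assume (a), and relabel terminals so that $G\equiv G'$. Coalescing both structures gives two acyclic arrangements of the core. Each respects a linear order, so Lemma 5 links them through acyclic arrangements within the stated bound. ∎

## 4 Cyclic Orderings and the Limits of the Characterization

### 4.1 Scene structures

A *decision* has an owner and two actions, $0$ and $1$. A *scene* is a non-empty finite set of decisions with distinct owners. Each of them is either *free* or has a *trigger*, which is a free decision of that scene. A free decision is always made in the scene. Any other decision is made if and only if action $1$ is taken at its trigger. We write $[a\triangleright b,\ c]$ for the scene in which $a,c$ are free and $a$ triggers $b$. A decision may appear in several scenes, in different roles.

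Given scenes $V_1,\dots,V_m$, we define a *scene structure* as follows. Two additional players alternately own singleton information sets $e_1,\dots,e_m$, with $e_1$ at the root. At $e_k$, the action *in* starts scene $k$. The action *out* leads to $e_{k+1}$, or ends the game if $k=m$. In a scene, the decisions are made one at a time, free ones first, and the game then ends. All histories at which a given decision is made form one information set.

The additional players have singleton information sets, and every other player moves at most once on a path. So perfect recall holds. Unless stated otherwise, each decision has its own player.

**Lemma 6 (Scenes are rearranged separately).** *For a scene structure, the following hold.*

*(i) Every equivalent structure is an arrangement of the same form, and admits no Coalescing or inverse Coalescing.*

*(ii) The arrangements are obtained by keeping $e_1,\dots,e_m$ in place and arranging each scene independently. A joint IS or its inverse changes only one scene. No $e_k$ lies on a precedence cycle.*

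*(iii) Isomorphic arrangements have the same precedences in each scene.*

*Proof.* (i) The only information sets with a common owner and a common path are pairs $e_k,e_l$ with $l\ge k+2$. The set $Z(e_l)$ is a proper subset of the action *out* at $e_k$, because it omits scene $k+1$. So there is no Coalescing opportunity, and the remark after Lemma 1 applies.

(ii) After *out* has been chosen at $e_1,\dots,e_{k-1}$, only $e_k$ is available. Indeed, choosing *out* throughout avoids every decision, and choosing *in* at $e_k$ avoids every later $e_l$. After *in* at $e_k$, availability is determined within scene $k$. This proves the first two assertions. No decision precedes any $e_k$, and the $e_k$ occur in order, which proves the third.

(iii) For $k<m$, *out* is the only action at $e_k$ after which an additional player moves. For $k=m$, it is the only action that ends the game. So an isomorphism maps each scene onto itself. Within a scene, the decisions are identified by their owners. ∎

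We will repeatedly use the following consequence of (2). *The first block of a scene consists of free decisions, and each of them precedes every decision of the scene outside that block.*

### 4.2 The necessity of acyclicity

Let $\mathcal D$ be a family of strongly connected digraphs, each with at least two vertices, that contains the 2-cycle. Let $\mathcal G_{\mathcal D}$ be the class of structures whose precedence digraph has no subgraph isomorphic to a member of $\mathcal D$. If $\mathcal D$ consists of the 2-cycle alone, this class is $\mathcal G_{UO}$.

**Theorem 3 (Every cycle must be excluded).** *The following are equivalent.*

*(a) Any two behaviorally equivalent members of $\mathcal G_{\mathcal D}$ are linked within $\mathcal G_{\mathcal D}$.*

*(b) $\mathcal D$ contains the directed cycle of every length $n\ge2$.*

*If (b) fails, then $\mathcal G_{\mathcal D}$ has two equivalent members that are not linked within $\mathcal G_{UO}$, even when joint ISs are allowed.*

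In particular, Theorem 1 of [7] fails, and excluding all cycles up to a fixed length does not restore it.

*Proof.* Under (b), $\mathcal G_{\mathcal D}$ is the class of acyclic structures, so Theorem 2 gives (a).

Suppose that $\mathcal D$ omits the cycle of length $n$. Then $n\ge3$. Take the scenes

$$V_k=[v_k\triangleright v_{k+1},\ u],\qquad k=1,\dots,n,$$

with indices modulo $n$. Let $G$ play each scene in the order $u,v_k,v_{k+1}$, and let $G'$ play it in the order $v_k,v_{k+1},u$. In both, the only precedence cycle is $v_1<v_2<\dots<v_n<v_1$. So $G$ and $G'$ are equivalent members of $\mathcal G_{\mathcal D}$.

Call scene $k$ *late* iff its first block is $\{v_k\}$. If it is late, then $v_k<u$. If it is not, its first block contains $u$, and so $u<v_{k+1}$.

All scenes of $G'$ are late. Consider a step from an arrangement in which all scenes are late. By Lemma 6, it changes a single scene $k$. Scene $k+1$ remains late, so $v_{k+1}<u$ still holds. If the result satisfies UO, scene $k$ must therefore remain late too.

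Thus every scene is late in every arrangement reached from $G'$ within $\mathcal G_{UO}$. By Lemma 6(iii), none of these arrangements is isomorphic to $G$. ∎

### 4.3 The complexity of unambiguous orderings

In the following problems, structures are given as explicit trees.

**Theorem 4 (Complexity and non-locality under UO).**

*(i) It is NP-complete to decide whether a structure is behaviorally equivalent to one satisfying UO.*

*(ii) It is PSPACE-complete to decide whether two equivalent UO structures are linked within $\mathcal G_{UO}$. The same holds when joint ISs are allowed.*

*Both hardness results hold for at most twelve players and two actions at each information set.*

*(iii) For every $n\ge3$, there is an equivalence class whose UO members fall into two non-empty groups with the following property. There are $n$ disjoint pairs of information sets that are ordered one way throughout the first group and the opposite way throughout the second.*

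Part (i) contrasts with the polynomial test in Theorem 2. By (iii), no transformation that relocates fewer than $n$ information sets, and keeps the precedences among the others, can lead from one group to the other.

The proof encodes Boolean formulas by scenes. Two solutions of a formula are *connected* iff one can be changed into the other, one variable at a time, through solutions. We use the following result [5, Theorem 2.9 and Section 3.3]: *given a CNF formula with at most three literals per clause and two of its solutions, it is PSPACE-complete to decide whether they are connected.* We may assume that the literals of each clause involve distinct variables, and that every variable occurs.

Call such a formula *linear* iff any two clauses share at most one variable. The next lemma adds auxiliary variables in the manner of [5].

**Lemma 7 (Linear formulas).** *Satisfiability remains NP-hard, and connectedness of two solutions remains PSPACE-hard, for linear formulas in which each variable shares a clause with at most four others.*

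*Proof.* Start with a formula $\psi$. For each literal $\ell$ that occurs in it, replace its occurrences by new variables $y_1,\dots,y_q$, and add the clauses

$$(\neg y_1\vee y_2),\ \dots,\ (\neg y_{q-1}\vee y_q),\ (\neg y_q\vee\ell).$$

The resulting formula $\varphi$ is linear, and each variable shares a clause with at most four others. Every solution of $\varphi$ restricts to a solution of $\psi$, and connected solutions have connected restrictions. Every solution $\alpha$ of $\psi$ extends to a solution $\hat\alpha$ of $\varphi$ in which each new variable has the value of its literal.

Let $\alpha,\beta$ be solutions of $\psi$ that differ only at $x$, and let $\ell$ be the literal that turns false. Starting from $\hat\alpha$, switch off the new variables of $\ell$ in increasing order. This violates no clause, because each clause of $\psi$ containing $\ell$ has another literal that is true under both $\alpha$ and $\beta$. Next flip $x$. Finally, switch on the new variables of $\neg\ell$ in decreasing order. This connects $\hat\alpha$ to $\hat\beta$.

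Hence two solutions of $\psi$ are connected if and only if their extensions are. ∎

Let $\varphi$ be linear. Introduce two decisions $x^0,x^1$ for each variable $x$. To a literal $\ell$, assign the ordered pair

$$(\ell^-,\ell^+)=\begin{cases}(x^0,x^1)&\text{if }\ell=x,\\ (x^1,x^0)&\text{if }\ell=\neg x.\end{cases}$$

To a clause $C=\ell_1\vee\dots\vee\ell_r$, assign the scene

$$[\ell_1^-\triangleright\ell_2^+,\ \ \ell_2^-\triangleright\ell_3^+,\ \ \dots,\ \ \ell_r^-\triangleright\ell_1^+].$$

For $r=1$ this means $[\ell_1^-\triangleright\ell_1^+]$. Let $G_\varphi$ be the resulting scene structure. Its scenes have bounded size, so it can be built in polynomial time.

For an assignment $\alpha$, let $Q_C(\alpha)$ be the digraph on the scene of $C$ with two kinds of arcs: an arc from each trigger to the decision it triggers, and an arc $(\ell^-,\ell^+)$ for each literal $\ell$ on a variable of $C$ that is true under $\alpha$. An arrangement of $G_\varphi$ has *type* $\alpha$ iff, for every $C$, its scene of $C$ respects a linear order containing $Q_C(\alpha)$.

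**Lemma 8 (Arrangements encode solutions).** *Let $\varphi$ be linear.*

*(i) Every solution $\alpha$ has an arrangement of type $\alpha$, and all such arrangements satisfy UO.*

*(ii) For a UO arrangement $G$, let $A(G)$ be the set of assignments that make true every literal $\ell$ with $\ell^-<_G\ell^+$. Then $A(G)$ is a non-empty subcube consisting of solutions.*

*(iii) Let $\alpha,\beta$ be solutions. Arrangements of types $\alpha$ and $\beta$ are linked within $\mathcal G_{UO}$ if and only if $\alpha$ and $\beta$ are connected. This also holds when joint ISs are allowed.*

*Proof.* (i) Ignoring directions, $Q_C(\alpha)$ is a single cycle of length $2r$, with a double edge when $r=1$. All trigger arcs point the same way around it, which we call forward. The arc on the variable of $\ell_j$ points backward exactly when $\ell_j$ is true. So $Q_C(\alpha)$ is acyclic when $\alpha$ satisfies $C$. Playing each scene along a linear extension gives an arrangement of type $\alpha$.

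In an arrangement of type $\alpha$, opposite precedences would have to come from two different scenes. By linearity, they would concern a pair $x^0,x^1$. But every scene that orders this pair does so according to $\alpha$. Hence UO holds.

(ii) By UO, no variable is required to be both true and false, so $A(G)$ is a non-empty subcube. The first block of the scene of $C$ contains some $\ell_j^-$ and cannot contain $\ell_j^+$. That scene therefore yields $\ell_j^-<\ell_j^+$, and every member of $A(G)$ satisfies $C$.

(iii) Regard each scene as a structure on its own and apply Lemma 5, one scene at a time. This shows that any two arrangements of the same type are linked through arrangements of that type. For the "if" direction, it now suffices to find an arrangement of both types when $\alpha$ and $\beta$ differ at a single variable $x$.

If $C$ does not involve $x$, then $Q_C(\alpha)=Q_C(\beta)$, and we use any linear extension. Otherwise, $C$ has a literal on another variable that is true under both assignments. Contract the edge between $x^0$ and $x^1$. The remaining cycle has both a forward and a backward arc, so the contracted digraph is acyclic. Hence there is a dating $t$ of the scene that ties only $x^0$ and $x^1$ and increases along all other arcs. Dependence within a scene is the trigger relation, so Lemma 4(ii) gives an arrangement $K_t$ of the scene. It respects both linear orders obtained by breaking the tie, as required.

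For the converse, let $G,G'$ be UO arrangements that differ only in the scene of $C$. Let $W$ be the subcube of assignments that make true every literal $\ell$ for which some *other* scene yields $\ell^-<\ell^+$. By the proof of (ii), the members of $W$ satisfy all other clauses. Both $A(G)$ and $A(G')$ lie in

$$W_C=\bigcup_{\ell\in C}\{\omega\in W:\ \ell\text{ is true under }\omega\}.$$

The non-empty sets in this union are subcubes of solutions. They intersect pairwise, because the literals of $C$ involve distinct variables. So $W_C$ is a connected set of solutions.

By Lemma 6, every step changes only one scene, even when joint ISs are allowed. Along a link within $\mathcal G_{UO}$, the sets $A(G)$ therefore remain in one component of the solutions. If $G$ has type $\alpha$, then $\alpha\in A(G)$. By Lemma 6(iii), isomorphic arrangements have the same set $A(G)$. Hence $\alpha$ and $\beta$ are connected. ∎

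*Proof of Theorem 4.* A structure on $Z$ has fewer than $2|Z|$ histories. For membership in NP in (i), guess a structure on $Z$, check UO, and compare the cores. For membership in PSPACE in (ii), guess the successive structures and the final isomorphism, checking each step in polynomial time, and apply Savitch's theorem.

Hardness follows from Lemmas 7 and 8, since an arrangement of a given type can be built in polynomial time. To bound the number of players, color the variables greedily with five colors so that variables sharing a clause have different colors. Give $x^0$ and $x^1$ to two players reserved for the color of $x$. Decisions in a common scene then have distinct owners. With the two additional players, there are at most twelve.

For (iii), take the linear formula $\bigwedge_{k=1}^n(x_k\vee\neg x_{k+1})$, with indices modulo $n$. Its only solutions are the two constant assignments. By Lemma 8(ii), $A(G)$ consists of exactly one of them for each UO arrangement $G$. So either $x_k^0<x_k^1$ for all $k$, or $x_k^1<x_k^0$ for all $k$. Both cases occur by Lemma 8(i), and by Lemma 6(i) the class contains only arrangements of $G_\varphi$. ∎

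## 5 Discussion

### 5.1 The necessity of the remaining hypotheses

Three scene structures show that natural extensions of Theorems 1 and 2 fail. We describe an arrangement of a scene by listing its blocks, with the understanding that a decision is skipped when it is not triggered.

**Example 1 (Acyclic structures need not share a minimal structure).** Take the scenes $[a\triangleright v,\ u]$ and $[b\triangleright u,\ v]$, arranged as follows.

| | First scene | Second scene |
|---|---|---|
| $G_0$ | $\{a\},\{u,v\}$ | $\{b\},\{u,v\}$ |
| $G_1$ | $\{a,u\},\{v\}$ | $\{b\},\{u,v\}$ |
| $G_2$ | $\{a\},\{u,v\}$ | $\{b,v\},\{u\}$ |

All three are acyclic, and each of $G_1,G_2$ arises from $G_0$ by one IS. We have $u<v$ in $G_1$ and $v<u$ in $G_2$, so these two are not isomorphic. Each has exactly one IS opportunity. Using it gives a structure that has both precedences and no further opportunity.

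Thus $G_1$ and $G_2$ are distinct minimal structures with respect to UO, and they have no common UO compactification. This contradicts the weak confluence and uniqueness lemmas in [7]. It also explains why Theorem 1 fixes $R$ and why Theorem 2 does not assert a common compactification.

**Example 2 (Joint ISs are needed in Theorem 1).** Take the scenes $[b\triangleright c]$, $[c\triangleright d]$, $[d\triangleright b]$ and $[a,b,c,d]$. Let $G$ arrange the last scene as $\{a\},\{b,c,d\}$, and let $G'$ arrange it as $\{a,b,c,d\}$. Both respect the asymmetric relation $R={<_G}$, and one joint IS leads from $G$ to $G'$.

The first three scenes force $b<c<d<b$. Any ordinary IS or inverse IS applied to $G$ separates one of $b,c,d$ from the other two on some path of the last scene. This reverses an arc of the cycle and violates UO.

**Example 3 (Both structures must be acyclic in Theorem 2).** Take the following five scenes, each played one decision at a time in the order shown.

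| Scene | Order of play | Marked precedence | Forced if the scene loses it |
|---|---|---|---|
| $[d_3\triangleright d_4,\ d_1,\ d_6]$ | $d_6,d_3,d_4,d_1$ | $d_6<d_1$ | $d_1<d_4$ or $d_3<d_6$ |
| $[d_1\triangleright d_2,\ d_6]$ | $d_6,d_1,d_2$ | $d_6<d_2$ | $d_1<d_6$ |
| $[d_2\triangleright d_3,\ d_6]$ | $d_6,d_2,d_3$ | $d_6<d_3$ | $d_2<d_6$ |
| $[d_5\triangleright d_6,\ d_1]$ | $d_5,d_6,d_1$ | $d_5<d_1$ | $d_1<d_6$ |
| $[d_4\triangleright d_5,\ d_1]$ | $d_4,d_5,d_1$ | $d_4<d_1$ | $d_1<d_5$ |

No pair is played in opposite orders, so UO holds. The last column follows by considering the possible first blocks of each scene. Every precedence in that column reverses the marked precedence of a *different* scene.

Since a step changes only one scene, all five marked precedences survive every UO-preserving step, including joint ISs. So does the cycle $d_1<d_2<\dots<d_6<d_1$. Yet playing every scene in increasing order of the indices gives an equivalent acyclic structure.

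### 5.2 The number of players

**Proposition 1 (Two players versus three).** *With at most two players, every structure satisfies UO, so the characterization stated in [7] holds. With three players, there are equivalent UO structures that are not linked within $\mathcal G_{UO}$, even when joint ISs are allowed.*

For games without simultaneous moves, the absence of opposite precedences with two players was observed by von Stengel and Forges [13].

*Proof.* Suppose there are at most two players, and that $u<v$ and $v<u$. By (PR), $u$ and $v$ have different owners. Choose $h\in u$ before a history of $v$, and $h'\in v$ before a history of $u$. Take a profile in which the owner of $u$ plays her own actions leading to $u$, and the owner of $v$ plays his own actions leading to $v$. By perfect recall, its path contains both $h$ and $h'$.

If $h$ is a prefix of $h'$, then $h$ strictly precedes a history of $u$, which contradicts perfect recall. The other case is symmetric. So UO always holds, and Theorem 1 with the universal relation gives the characterization.

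For three players, we use only information sets with two actions. At the root, players $1,2,3$ simultaneously make decisions $c_1,c_2,c_3$. If $c_3=0$, the game ends. If $c_3=1$ and $c_1=0$, player 1 makes a further decision $g$, and $g=0$ ends the game. In all remaining cases the scene $[v_k\triangleright v_{k+1},\ u]$ is played, with indices modulo 4, where

$$k=1,2,3,4\quad\text{for}\quad(c_1,c_2)=(0,0),(1,0),(1,1),(0,1),\ \text{respectively}.$$

Each decision is one information set. Player 1 owns $v_1,v_3$, player 2 owns $v_2,v_4$, and player 3 owns $u$.

The owner's earlier actions are $c_1=0$ at $g$; $c_1=0,\ g=1$ at $v_1$; $c_1=1$ at $v_3$; $c_2=0$ at $v_2$; $c_2=1$ at $v_4$; and $c_3=1$ at $u$. So perfect recall holds. In each case the information set can be missed after these actions, so there is no Coalescing opportunity. By the remark after Lemma 1, only arrangements of this form need be considered.

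Let $G$ play $u$ first in every scene, and let $G'$ play it last, one decision at a time. Both satisfy UO. For each $k$, fix a terminal $z_k$ of scene $k$ with $v_k=1$. As in Lemma 4(i), $v_k$ precedes $v_{k+1}$ on the path to $z_k$ in every arrangement.

In a UO arrangement, $v_{k+1}<u$ therefore forces $v_k$ to precede $u$ on the path to $z_k$. Consequently, $v_k$ precedes $u$ on that path either for all four values of $k$ or for none. In $G$ it does so for none. In any arrangement isomorphic to $G'$ it does so for all four, since the second information set of player 3 is alone in the last block of each path that contains it.

A joint IS between arrangements of these two kinds must take place at a history common to all four paths. At the empty position and at the position $c_3=1$, no set other than $c_1,c_2,c_3$ is available. The four terminals disagree on both $c_1$ and $c_2$, so a common history must be one of these two positions. But moving some of $c_1,c_2,c_3$ does not change the order of $u$ and $v_k$ on any path. Hence $G$ and $G'$ are not linked within $\mathcal G_{UO}$. ∎
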